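# Retrain-to-Delete: The Optimal Cost of Certified Machine Unlearning for Nonconvex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A certified unlearning algorithm is useful only if it is cheaper than retraining. We determine, up to logarithmic factors, when this is possible for smooth nonconvex losses in high dimension. Let $T$ be the optimal number of gradient queries for finding an $\alpha$-stationary point from scratch on $n$ samples. If at most about $n/T$ samples are deleted, exact unlearning is essentially free, because a training run probably never saw them. We prove that in the worst case no other method does better. Once the number of deletions exceeds $\max\{1,n/T\}$ by a polylogarithmic factor, every $(\epsilon,\delta)$-certified algorithm that returns an $\alpha$-stationary point needs $\tilde\Omega(T)$ queries. The bound is unconditional in the oracle model. It allows any learning algorithm with a polynomial query budget, unlimited storage, higher derivatives, access to the deleted data, and polynomially large $\epsilon$.

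## 1 Introduction

Machine unlearning aims to remove the influence of selected samples from a trained model at a fraction of the cost of retraining. Certified unlearning makes this precise: the updated model must be statistically indistinguishable from one produced without those samples [3, 4]. For strongly convex losses, the unique minimizer moves little when a few samples are removed, and efficient algorithms follow [5, 6].

The nonconvex case is much less understood. Mu and Klabjan [1] introduced Rewind-to-Delete (R2D), which returns to a checkpoint, repeats the last training steps on the retained data, and adds Gaussian noise. The required noise grows exponentially with the length of training. They present their guarantee as a tradeoff between privacy, utility and complexity, which raises the question of the best tradeoff available to any method. Can a different learning algorithm, more storage or second-order information make nonconvex unlearning cheaper than retraining?

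In this work we answer that question in high dimension, using the gradient norm as the measure of utility, as [1] does. The answer is a threshold. Below it unlearning is essentially free, and above it unlearning costs as much as the best retraining algorithm. In particular, if optimal training takes at least one pass over the data, then deleting polylogarithmically many samples is already as hard as starting again.

**Table 1.** Results on the cost of deleting $m$ of $n$ samples. $T$ is the optimal retraining cost.

| Work | Loss function | Learning algorithm | Result |
|---|---|---|---|
| Ullah et al. [7] | Convex | Stable SGD | Exact unlearning by coupling |
| Van Waerebeke et al. [9] | Strongly convex | Exact minimizer | Regimes with and without a speedup |
| R2D [1, 2] | Nonconvex | GD or SGD | Certificate with exponential noise |
| **This work** | **Nonconvex** | **Any** | **Cost $\tilde\Theta(T)$ for $m=\tilde\Omega(1+n/T)$** |

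We make two contributions.

- We prove a tight lower bound for certified unlearning of smooth nonconvex losses. It identifies both the number of deletions at which unlearning becomes hard and the cost beyond that point.
- We show that finding a stationary point of a smooth finite sum can simulate an arbitrary adaptive sequence of convex quadratic problems, with polylogarithmic overhead. This reduction is our main tool.

### 1.1 Related Work

**Differential privacy and tracing.** Accurate high-dimensional estimates carry detectable traces of the samples used to compute them [20], and so do accurate solutions of convex learning problems [21]. Interactive fingerprinting attacks [22, 23] repeatedly identify the samples in use and stop giving them information. We use both ideas. The additional difficulty is that our adversary is a fixed smooth function, which the algorithm can probe and rewind at will.

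**Certified unlearning.** Statistical limits for convex losses are studied in [6, 8, 10], and limits on unlearning without the retained data in [11]. The closest computational lower bound is due to Van Waerebeke et al. [9]. It concerns strongly convex losses and algorithms that start from the exact minimizer and sample retained gradients. Our upper bound is the subsampling argument of Ullah et al. [7] applied to SPIDER [16], and we claim no novelty for it.

**Nonconvex unlearning.** Besides rewinding [1, 2], certificates have been obtained through Langevin dynamics [12], Newton steps [13], stored Hessian-vector statistics [14] and noisy fine-tuning [15]. To our knowledge, no earlier paper proves a lower bound in this setting that covers every learning algorithm.

**Oracle lower bounds.** The cost of finding stationary points from scratch is established in [17–19]. Like Peng et al. [19], we spread a weak signal over all components and balance the number of stages against the cost of a stage. Those bounds do not apply after training, when the algorithm already knows a stationary point. Encoding computations in landscapes is standard in hardness results for gradient descent [25, 26]. We also adapt Shoup's generic group argument [27] and random projections of manifolds [28].

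## 2 Algorithm

Let $\mathcal D$ be a dataset of $n$ points, each with a loss $f_z:\mathbb R^d\to\mathbb R$, and write $f_S$ for the average loss over $S\subseteq\mathcal D$. A request deletes a set $Z$ of at most $m\le n/2$ points and leaves $\mathcal D'=\mathcal D\setminus Z$. The instance $(\mathcal D,Z)$ is *admissible* if every $f_z$ is $G$-Lipschitz and $L$-smooth, and $f_S(0)-\inf f_S\le\Delta$ for $S\in\{\mathcal D,\mathcal D'\}$.

Algorithms access the losses through queries $(z,\theta)$. In our upper bounds a query returns $\nabla f_z(\theta)$. In our lower bound it returns the germ of $f_z$ at $\theta$, and hence the value and every derivative that exists there. The learning algorithm $A$ does not know $Z$. The unlearning algorithm $U$ receives $Z$ and everything $A$ computed, and may query all of $\mathcal D$.

**Definition 2.1.** Random variables $X,Y$ are $(\epsilon,\delta)$-*indistinguishable* if $\mathbb P[X\in S]\le e^\epsilon\,\mathbb P[Y\in S]+\delta$ for every measurable $S$, and the same holds with $X$ and $Y$ exchanged.

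**Definition 2.2.** $U$ is $(\epsilon,\delta)$-*certified* if there is a randomized reference procedure, which sees only $(f_z)_{z\in\mathcal D'}$, whose output is $(\epsilon,\delta)$-indistinguishable from that of $U$ on every admissible instance. $U$ is $\alpha$-*accurate* if on every admissible instance its output satisfies $\|\nabla f_{\mathcal D'}(\theta)\|\le\alpha$ with probability at least $3/4$.

Taking $A(\mathcal D')$ as the reference gives the definition in [1]. If also $\epsilon=\delta=0$, the unlearning is *exact*. Allowing an arbitrary reference covers the weaker definitions in [6, 15].

Set
$$B=\min\{n,\;G^2/\alpha^2\},\qquad T=\frac{L\Delta\sqrt B}{\alpha^2}.$$
We use the following result [16, Theorems 1 and 2]. If $1\le B\le T$, SPIDER finds a point of expected gradient norm at most $\alpha/4$ with $O(T)$ gradient queries. When $B=G^2/\alpha^2$, it uses the data only through a fixed number $O(T)$ of independent uniform draws, and its parameters do not depend on $n$.

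> **Algorithm 1 ($A$: learning).** Run SPIDER on $\mathcal D$ independently $1+\lceil\log_2T\rceil$ times. Store each model with the set of points it drew. Publish the first model.
>
> **Algorithm 2 ($U$: unlearning).** Return the first stored model that drew no point of $Z$. If there is none, run SPIDER on $\mathcal D'$.

## 3 Analyses

All proofs are in Appendix A. Our main result is the following lower bound.

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $Q\ge T$ be an integer, $\epsilon\ge0$, $\delta\le1/4$ and $\Lambda=\log(nQ(2+\epsilon))$. Suppose*
$$B\ge\Lambda^C,\qquad T\ge\Lambda^CB,\qquad \Lambda^C\max\{1,n/T\}\le m\le n/2 .$$
*Then there is a dimension $d\le(n+T+\epsilon)^C$ in which the following holds. For every $A$ making at most $Q$ queries and every $(\epsilon,\delta)$-certified, $\alpha$-accurate $U$, there is an admissible instance on which $U$ makes at least $T/\Lambda^C$ queries with probability at least $1/3$.*

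The first two conditions say that the target accuracy is polylogarithmically far from trivial. Retraining is itself an unlearning algorithm, so the theorem also shows that $T$ is the optimal retraining cost up to logarithms. Both the cost and the threshold are tight.

**Theorem 3.2.** *Let $1\le B\le T$. For every $m$, retraining is exact and $\alpha$-accurate with $O(T)$ queries. If $1\le m\le cn/T$ for a small absolute constant $c$, Algorithms 1 and 2 are exact and $\alpha$-accurate, with $O(T\log 2T)$ learning queries and $O(1)$ expected unlearning queries.*

**Corollary 3.3.** *Let $G=L=\Delta=1$, $\delta\le1/4$ and $\alpha=n^{-\Theta(1)}$. Let $\epsilon$ be at most polynomial in $n$, and let the learning budget be a sufficiently large polynomial in $n$. In the worst case over dimensions, the optimal expected cost of unlearning is*
$$\begin{cases}O(1)&\text{if } m\le c\,n\alpha^3,\\[2pt] \tilde\Theta\big(\min\{\alpha^{-3},\sqrt n\,\alpha^{-2}\}\big)&\text{if } m\ge \mathrm{polylog}(n)\cdot\max\{1,n\alpha^3\}.\end{cases}$$

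Deleting $Z$ changes the empirical gradient by at most $2Gm/n$. When $m\ll n\alpha/G$, the old model therefore remains nearly stationary, and the whole cost comes from the certificate. Some dependence on $\log Q$ is necessary, because a learner with about $n^mT$ queries can answer every request in advance.

To prove Theorem 3.1 we first pass from landscapes to games.

**Definition 3.4.** A *game* with $K$ rounds assigns to each point $z$ and round $t$ a loss $\ell_{z,t}(u_1,\dots,u_t)$, defined for moves $u_s\in\mathbb R^p$ of norm at most $4$. The loss lies in $[-1,1]$, is $R$-Lipschitz, and is a convex polynomial of degree at most two in $u_t$. A bar denotes the average over $\mathcal D'$. For $\gamma>0$, a *play* $y=(u_1,\dots,u_t)$ is

- *stuck* if $\bar\ell_t(u_1,\dots,u_{t-1},u)>-\gamma$ for all $\|u\|\le1$;
- *cheap* if $t=K$ and $\sum_s\bar\ell_s(u_1,\dots,u_s)<\gamma K$.

A *game query* $(z,y)$, with moves of norm at most $3$, returns $\ell_{z,1},\dots,\ell_{z,t}$ restricted to the ball of radius $\varrho$ about $y$.

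**Theorem 3.5.** *Let $K$ be a power of two, $R\ge1$, $\gamma,\varrho\in(0,1)$, and $\Gamma=(C\log(2KpR/\gamma\varrho))^C$ for an absolute constant $C$. There are $d\le\Gamma Kp$ and a map $x\mapsto y(x)$ from $\mathbb R^d$ to plays such that every game yields functions $F_z:\mathbb R^d\to\mathbb R$, each depending only on the losses of $z$, with these properties.*

1. *$F_z$ is $\Gamma$-Lipschitz and $\Gamma$-smooth.*
2. *If $\beta\ge0$ and the average loss over $S$ is always at least $-\beta$, then $F_S(0)-\inf F_S\le K(\beta+\gamma)$.*
3. *A query to $F_z$ can be answered with four game queries to $z$.*
4. *If $\|\nabla\bar F(x)\|\le\gamma/\Gamma$, then $y(x)$ is stuck or cheap.*

The overhead is only polylogarithmic in $R$. Later rounds can therefore react sharply to faint traces in earlier moves, although $F_z$ is smooth.

We apply the reduction to a game with about $T/B$ stages. Progress in a stage requires a move that carries traces of about $B$ points. The game hides information from points that have been used too often, so a successful play carries traces of about $\min\{n,T\}$ distinct points. Any such play found during learning then involves a deleted point. Finally, each stage depends on a hash of all earlier moves, so removing that trace makes the later work useless.

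## 4 Conclusion

For general smooth nonconvex losses in high dimension, certified unlearning beats retraining by more than logarithmic factors only when a training run could have missed the deleted data. Stronger guarantees must exploit low dimension or structure beyond smoothness.

## A Proofs

Below, $c$ and $C$ are absolute constants that may change from line to line. Derivatives are measured in operator norm, and a bound on a second derivative means a Lipschitz bound on the first. We write $\mathrm{clip}(s)=\min\{1,s_+\}$.

### A.1 Proof of Theorem 3.2 and Corollary 3.3

Accuracy follows from Markov's inequality, and the claim about retraining is immediate. If $1\le m\le cn/T$, then $n>T\ge B$, so $B=G^2/\alpha^2$. Conditioned on avoiding $Z$, the draws of a run are independent and uniform on $\mathcal D'$. Every branch of Algorithm 2 therefore has the law of SPIDER on $\mathcal D'$.

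A run meets $Z$ with probability $O(mT/n)\le1/2$, so retraining occurs with probability at most $1/T$. The corollary follows by substitution in Theorems 3.1 and 3.2. ∎

### A.2 Proof of Theorem 3.5

We build registers that store exponentially long vectors in a small ball. A clock variable then takes the registers through the rounds of the game.

Fix a smooth radial map $\mathrm{sat}$ of norm at most $3$, with first two derivatives bounded by $C$, such that $\mathrm{sat}(u)=u$ for $\|u\|\le2$ and $\mathrm{sat}(u)=3u/\|u\|$ for $\|u\|\ge4$.

#### A.2.1 Registers

**Lemma A.1.** *Let $\mathbb T=(\mathbb R/2\pi\mathbb Z)^p$. There is a smooth $E:\mathbb T\to\mathbb R^{D_0}$ with $D_0\le Cp\log2p$ such that $E$ and its first three derivatives are bounded by $C$, and*
$$\|E(v)-E(v')\|\ge c\min\{1,\mathrm{dist}(v,v')\}.$$
*Within distance $c$ of $E(\mathbb T)$, the parameter $\pi_0(x)\in\mathbb T$ of the nearest point is unique, and the first two derivatives of $\pi_0$ are bounded by $C$.*

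*Proof.* Let $\zeta$ have independent coordinates equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Put $E_0(v)=e^{\mathrm i\langle\zeta,v\rangle}$, an element of the finite-dimensional space $L^2(\zeta)$, viewed as a real space. For unit $h$ and $j\le3$,
$$\|D^jE_0[h,\dots,h]\|^2=\mathbb E\langle\zeta,h\rangle^{2j}\le C,$$
and the value is $1/2$ for $j=1$. Also,
$$\|E_0(v)-E_0(v')\|^2=2-2\prod_i\cos^2\tfrac{v_i-v_i'}2\ge2-2e^{-\mathrm{dist}(v,v')^2/4}.$$

Let $S$ consist of all these derivatives, for $0\le j\le3$, and all these differences. The set $S$ is bounded by $C$ and has covering numbers $(Cp/s)^{2p}$ at scale $s$. Dudley's inequality gives $\mathbb E\sup_{x\in S}|\langle g,x\rangle|\le C\sqrt{p\log2p}$ for standard Gaussian $g$.

For a matrix $M$ with $D_0$ rows and independent $\mathcal N(0,1/D_0)$ entries, [29, Theorem 9.1.1] states that
$$\mathbb E\sup_{x\in S}\big|\|Mx\|-\|x\|\big|\le \frac{C}{\sqrt{D_0}}\,\mathbb E\sup_{x\in S}|\langle g,x\rangle| .$$
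So some $M$ preserves all norms in $S$ up to any desired additive constant. Take $E=ME_0$. The upper bounds follow by polarization, and $\|DE\,h\|\ge\|h\|/2$. The lower bound follows from Taylor's theorem at distances below a small constant, and from the bound for $E_0$ at larger distances.

If $x$ is close to $E(\mathbb T)$, all minimizers of $v\mapsto\|x-E(v)\|^2$ lie in a small ball on which the Hessian is at least $\frac14\mathrm{Id}$. Hence the minimizer is unique, and the implicit function theorem gives the bounds on $\pi_0$. ∎

**Lemma A.2.** *Let $H\ge2$, and split $x=(x_0,\dots,x_H)\in\mathbb R^p\times(\mathbb R^{D_0})^H$ into blocks. There are an encoder $\mathcal E(v)$ for $v\in\mathbb R^p$, a penalty $P(x)\ge0$, a cutoff $V(x)\in[0,1]$, a decoder $\pi(x)\in\mathbb R^p$ defined near $\operatorname{supp}V$, and an absolute constant $C_0\ge1$ such that:*

1. *$P$ and the first two derivatives of $\mathcal E,P,V,\pi$ are at most $CH^C$, and $\|\pi\|\le3\cdot2^{H-1}$.*
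2. *If $\|v\|\le2^H$, then $\pi(\mathcal E(v))=v$, $P(\mathcal E(v))=0$, and the blocks of $\mathcal E(v)$ have norm at most $C_0$. Moreover, $V=1$ wherever $P<c$.*
3. *If $\|x_l\|\ge C_0$, then $V=0$ near $x$ and $\langle\nabla_{x_l}P,x_l\rangle\ge0$.*
4. *If all blocks have norm at most $2C_0$, there is a direction $X$ with $\|X\|\le CH$ such that $\partial_XP\ge cP/H$ and $|\partial_XV|\le CH^CP$. If $x\in\operatorname{supp}V$, then also $\partial_X\pi=0$.*

*Proof.* Let
$$\mathcal E(v)=\big(2^{-H}v,\;E(2^{1-H}v),\;\dots,\;E(v)\big).$$
Let $C_0=\sup\|E\|+7$, and let $\rho$ be a small constant. Starting from $v_0=x_0$, define
$$r_l=x_l-E(2v_{l-1}),\qquad o_l=(\|v_l\|-2^{l+2}-2)_+ .$$
Here $v_l$ is the lift of $\pi_0(x_l)$ within distance $1$ of $2v_{l-1}$, which exists when $\|r_l\|<2\rho$.

Order the tests as $(q_0,\dots,q_{2H})=(o_0,\|r_1\|,o_1,\dots,\|r_H\|,o_H)$. Each test is defined when all earlier ones are below $2\rho$. If all blocks have norm at most $2C_0$, every defined test is at most a constant $C_1$.

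Choose a smooth nonincreasing $\chi$ equal to $1$ on $[0,\rho/2]$ and $0$ on $[\rho,\infty)$. Choose a smooth nondecreasing, eventually constant $\varphi:[0,\infty)\to[0,1]$ with $\varphi(s)=cs$ on $[0,C_1^2]$. With $V_{-1}=1$, set
$$V_i=\prod_{j\le i}\chi(q_j),\qquad P=\sum_{i=0}^{2H}\big[V_{i-1}\varphi(q_i^2)+2(1-V_i)\big],$$
$$V=V_{2H},\qquad \pi=2^{H-1}\mathrm{sat}(v_H/2^{H-1}).$$
Products are extended by zero where a test is undefined.

Locally $v_l$ equals $\pi_0(x_l)$ plus a constant, which gives (1). All tests vanish at $\mathcal E(v)$. At any point, the first test exceeding $\rho/2$, if there is one, contributes a constant to $P$. This gives (2). If $\|x_l\|\ge C_0$, the first test involving $x_l$ is undefined or exceeds $2\rho$. When defined, it increases in the direction $x_l$. This gives (3).

For (4), let $i^*$ be the first index with $q_{i^*}\ge2\rho$, or $2H$ if there is none, and let $l=\lfloor i^*/2\rfloor$. Near $x$, only the tests up to $i^*$ matter. For $1\le j\le l$, the matrix $A_j=D\pi_0(x_j)DE(2v_{j-1})$ satisfies $\|A_j-\mathrm{Id}\|\le C\rho\le1/4$. Define
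$$\dot v_l=o_l\frac{v_l}{\|v_l\|},\qquad \dot v_{j-1}=\tfrac12A_j^{-1}\big(\dot v_j-D\pi_0(x_j)r_j\big),$$
with $\dot v_l=0$ if $o_l=0$. The recursion contracts by $2/3$, so every $\dot v_j$ is bounded by $C$.

Put $X_0=\dot v_0$, put $X_j=r_j+2DE(2v_{j-1})\dot v_{j-1}$ when $1\le 2j-1\le i^*$, and let the other blocks of $X$ be zero. Then $\partial_Xv_j=\dot v_j$, $\partial_Xr_j=r_j$ and $\partial_Xo_l^2=2o_l^2$.

If $j<l$ and $o_j>0$, then $o_{j+1}>1$. Hence $o_j=0$ for $j\le l-2$. If $o_{l-1}>0$, then $o_l>1$ and the angle between $v_{l-1}$ and $v_l$ has cosine at least $0.99$. In that case
$$\partial_Xo_{l-1}\ge\tfrac12\big(0.99-\tfrac13\big)-C\rho\ge o_{l-1}.$$
Thus $\partial_Xq_i^2\ge2q_i^2$ for all $i\le i^*$, and every $V_i$ is nonincreasing along $X$. The coefficient of $V_i$ in $P$ is negative, so
$$\partial_XP\ge2\sum_iV_{i-1}\varphi(q_i^2).$$

If all tests are at most $\rho/2$, the right side equals $2P$, and $\nabla V=0$. Otherwise the right side and $P$ are both at least $c$, while $P\le CH$. Both inequalities in (4) follow. Finally, on $\operatorname{supp}V$ we have $l=H$, and $\dot v_H$ is nonzero only where $\mathrm{sat}$ is constant along rays. ∎

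#### A.2.2 The construction

In this subsection and the next, $\lesssim$ hides factors $(C\log(2KpR/\gamma\varrho))^C$. These factors do not depend on a parameter $\kappa$, which we take to be the reciprocal of a sufficiently large factor of the same form. Put $\iota=\kappa^4\gamma$.

**Smoothing.** Convolve $\ell_{z,t}$ in $(u_1,\dots,u_{t-1})$ with a smooth product kernel supported in the ball of radius $\min\{\varrho/2,\gamma/2R\}$. The result $\tilde\ell_{z,t}$ is within $\gamma/2$ of $\ell_{z,t}$. It is still a bounded convex quadratic in $u_t$, so its derivatives in $u_t$ are at most $C$. For some integer $J\lesssim1$, each of the first two differentiations in the earlier moves costs a factor of at most $2^J$.

**Registers.** A register $\mathsf a$ holds $\lambda$ consecutive moves and has a depth $H$ and an exponent $i$. We apply Lemma A.2, in dimension $\lambda p$, to its variable $x_{\mathsf a}$, and set
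$$P_{\mathsf a}=\lambda P(x_{\mathsf a}/\lambda),\qquad V_{\mathsf a}=V(x_{\mathsf a}/\lambda).$$
Its *content* is $(v_1,\dots,v_\lambda)=\pi(x_{\mathsf a}/\lambda)$, and it represents the moves $\mathrm{sat}(v_s/2^i)$. One further variable $u\in\mathbb R^p$ acts as a register with $\lambda=1$, $P=0$ and $V=1$. Its content and its move are both $\mathrm{sat}(u)$.

**Schedule.** The registers in use form a stack, which represents a play. In each round:

1. A *choice* pushes $u$ on the stack.
2. A *transfer* replaces $u$ by a register with the same content, exponent $0$ and depth $2$.
3. Each of $J$ transfers replaces the top register by one with twice the content and exponent one larger.
4. While the top two registers have equal $\lambda$, a transfer replaces them by their concatenation.

Each transfer writes to a new variable. In steps 3 and 4 its depth is two more than that of its sources, so the vector written has norm at most $2^H$. After round $K$, a *reset* removes the single remaining register. Depths and stack heights are $\lesssim1$, and $\lambda$ never increases up the stack.

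For a register $\mathsf a$ on the stack, define
$$\mathcal L_{z,\mathsf a}=\prod_{\mathsf a'\text{ at or below }\mathsf a}V_{\mathsf a'}\cdot\sum_{t\text{ held by }\mathsf a}\tilde\ell_{z,t},$$
where the losses are evaluated at the represented moves.

Consider a transfer with target $\mathsf b$ holding $\lambda$ moves, and let $v$ be the vector to be written. Define $\mathcal L_{z,\mathsf b}$ as if $\mathsf b$ had already replaced its sources $\mathsf a$, and put
$$\Psi=\lambda\Big(\prod_{\mathsf a}V_{\mathsf a}\Big)\mathcal E(v),\qquad \mathrm{pull}=\lambda\,\varphi_1\big(\|x_{\mathsf b}-\Psi\|^2/\lambda^2\big).$$
Here $\varphi_1$ is smooth and nondecreasing, equals the identity up to $9C_0^2(H+1)$, and is constant beyond twice that value.

**Clock.** Divide an interval $[0,\Pi]$ into consecutive phases that follow the schedule. Each phase has a length $\lambda$ and a function $W_z$.

| Phase | Length | $W_z$ |
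|---|---|---|
| Choice | $1$ | $\kappa^2(\mathcal L_{z,u}+\gamma/2)$ |
| Transfer 1 | $\lambda_{\mathsf b}$ | $\mathrm{pull}$ |
| Transfer 2 | $\lambda_{\mathsf b}$ | $\kappa P_{\mathsf b}+\kappa^2(\mathcal L_{z,\mathsf b}-\sum_{\mathsf a}\mathcal L_{z,\mathsf a})$ |
| Transfer 3 | $\lambda_{\mathsf b}$ | $-\mathrm{pull}-\sum_{\mathsf a}P_{\mathsf a}$ |
| Transfer 4 | $\lambda_{\mathsf b}$ | $(1-\kappa)P_{\mathsf b}$ |
| Reset 1 | $K$ | $\kappa^2(\gamma K/2-\mathcal L_{z,\mathsf a})$ |
| Reset 2 | $K$ | $-P_{\mathsf a}$ |

The functions $W_z$ sum to $\kappa^2\gamma K$, and $\Pi\lesssim K$. Let $\nu=\kappa^2\gamma K/\Pi\gtrsim\kappa^2\gamma$. Define the ramp
$$\omega(s)=\iota\big((1+1/\iota)^{3s^2-2s^3}-1\big)\quad\text{on }[0,1],$$
extended by $0$ on the left and $1$ on the right. Then $\omega'/(\omega+\iota)$ is nonnegative and $\lesssim\kappa^{-1/2}$.

Let $\psi(s)=\sqrt{1+s^2}-1$. Let $\mathcal B$ be the set where every block of every register other than $u$ has norm at most $C_0\lambda$. For a clock variable $\tau\in[0,\Pi]$, define
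$$F_z=\sum_{\text{phases}}\omega\Big(\frac{\tau-\tau_{\rm start}}\lambda\Big)W_z-\nu\tau+\psi\big((\|u\|-1)_+\big)+3\iota\,\psi\big(\mathrm{dist}(x,\mathcal B)\big).\tag{1}$$
Values and gradients agree at $\tau=0$ and $\tau=\Pi$, and we extend $F_z$ periodically in $\tau$. The dimension is $\lesssim Kp$.

In a choice or in Reset 1, when every register on the stack has $V=1$, let $y(x)$ be the represented play. Otherwise let $y(x)$ be empty.

At each time, after cancellation, only $\lesssim1$ nonconstant terms remain in (1). Every move except the latest has exponent $J$, which offsets the large derivatives of $\tilde\ell$. The term $\mathcal L_{z,\mathsf a}$ sums $\lambda_{\mathsf a}$ losses and involves only registers with $\lambda\ge\lambda_{\mathsf a}$. So the first two derivatives of every term are $\lesssim1$, and $|W_z|\lesssim\lambda$. This proves property 1.

We have $F_z(0)=0$. The penalties and pulls in (1) have nonnegative net weights, and the copies of each round's loss have total weight at most $\kappa^2$. This proves property 2.

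Near any point, (1) involves at most two phases, each with at most two stacks. Query the play of each stack, cut off at the first register outside $\operatorname{supp}V$. This proves property 3.

#### A.2.3 Stationary points

Suppose $\|\nabla\bar F(x)\|\le\iota$ and $y(x)$ is neither stuck nor cheap.

By Lemma A.2(2) and (3), no remaining term of (1) decreases in the direction pointing away from $\mathcal B$. Hence $3\psi'(\mathrm{dist}(x,\mathcal B))\le1$, and all blocks have norm at most $2C_0\lambda$. In particular, $\varphi_1$ acts as the identity. We now drop the last term of (1), which leaves a gradient of norm at most $4\iota$.

In the current phase, $\partial_\tau\bar F=\omega'\bar W/\lambda-\nu$. We will show that
$$\omega\bar W/\lambda\lesssim\iota/\kappa.\tag{2}$$
This gives $\omega'\bar W/\lambda\lesssim\kappa^{5/2}\gamma$, and therefore $\partial_\tau\bar F<-\iota$, a contradiction.

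We use one observation repeatedly. Suppose a register's penalty has weight one and all other terms have gradient $\lesssim\kappa$ in its variable. Then Lemma A.2(4) gives $P\lesssim\kappa$, so $V=1$. Likewise, $\|u\|\le2$ whenever the terms other than $\psi$ have gradient $\lesssim\kappa$ in $u$.

*Transfer 3 and Reset 2.* Here $\bar W\le0$.

*Transfer 1.* The gradient in $x_{\mathsf b}$ is $2\omega(x_{\mathsf b}-\Psi)/\lambda$. Since $\|x_{\mathsf b}-\Psi\|\lesssim\lambda$, (2) follows.

*Transfer 2.* Put $h=x_{\mathsf b}-\Psi$. The gradient in $x_{\mathsf b}$ is $e=2h/\lambda+\omega\nabla_{\mathsf b}\bar W$, so $\|h\|/\lambda\lesssim\kappa$. The pull therefore has gradient $\lesssim\kappa$ in every variable, and the observation applies to $u$ and to the whole source stack.

It follows that $\Psi$ encodes exactly the moves of the sources. So $\bar W$, as a function of $x_{\mathsf b}$, vanishes at $\Psi$. This function is $(1/\lambda)$-smooth for small $\kappa$, and thus
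$$\omega\bar W\le\omega\langle\nabla_{\mathsf b}\bar W,h\rangle+\frac{\|h\|^2}{2\lambda}=\langle e,h\rangle-\frac{3\|h\|^2}{2\lambda}\le\frac{\lambda\|e\|^2}6 .$$

*Transfer 4.* Differentiate along the direction $X$ of Lemma A.2(4) for $\mathsf b$. The penalty contributes at least $c\kappa P/H$. The term $\kappa^2\bar{\mathcal L}_{\mathsf b}$ contributes $\lesssim\kappa^2P$ in absolute value. Hence $P\lesssim\iota/\kappa$.

*Choice.* The observation gives $V=1$ on the stack and $\|u\|\le2$. The play is not stuck, so $\bar W(u^*)\le0$ for some $\|u^*\|\le1$. The gradient of $\psi((\|u\|-1)_+)$ has nonnegative inner product with $u-u^*$. By convexity,
$$\omega\bar W(u)\le\omega\langle\nabla_u\bar W,u-u^*\rangle\le12\iota .$$

*Reset 1.* The observation gives $V=1$. The play is not cheap, so $\bar W\le0$.

This proves (2) in every phase, and with it property 4. ∎

### A.3 Proof of Theorem 3.1

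By enlarging $C$ in the theorem, we may assume that $\Lambda$ exceeds any absolute constant. Let $r=\lceil\Lambda^2\rceil$. We first work with any number $a$ and any power of two $k$ such that
$$\frac{10^5r}{\sqrt n}\le a\le\frac{10^{-5}}r,\qquad10^4r\le k\le Q,\qquad m\ge\Lambda^{12}\max\Big\{1,\frac{na^2}k\Big\}.\tag{3}$$
Set
$$q=\Big\lceil\Lambda^4+\frac k{na^2}\Big\rceil,\quad N=n+k+q+\lceil\epsilon\rceil,\quad\sigma=\frac1{10N},\quad\eta=N^{-10},\quad b=\frac a{160r}.$$
Let $I$ be the least integer such that $2^I\ge N^{20}$ and $I+1$ is a power of two. Then $I=O(\Lambda)$ and $2^I\le8N^{40}$. Put $\gamma=b/(64I)$. The set $Z$ is a uniformly random $m$-subset of $\mathcal D$, and $n'=n-m$.

#### A.3.1 The game

There are $k$ stages. Each consists of $I$ *guessing rounds* followed by one *signal round*, so $K=k(I+1)$. The *prefix* of stage $t$ is the list of all moves before its signal round. The game runs $q$ parallel *tracks*, indexed by $i$.

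In outline, each point keeps a record of how past moves correlated with it. Points that were never used have almost the same record. The player must guess this common record to profit from the next signal, and a correct guess hides that signal from points already used on the track.

**Hash.** Let $\xi=N^{-45}/(20Q)$, and define
$$w_t(y)=\sum_c\;\sum_{|l|\le5/\xi}Y_{t,c,l}\,\mathrm{clip}(y_c/\xi-l).$$
Here $c$ ranges over the coordinates of the prefix of stage $t$. The *increments* $Y_{t,c,l}$ are independent and uniform in $\{1,\dots,10^6kQ^2\}$.

**Nodes.** Stage $t$ has a node for each integer $j$ within distance $2$ of a possible value of $w_t$. There are at most $(NQ)^C$ nodes. Each node independently receives:

- a *list* of $r$ independent uniform tracks;
- a uniformly random orthonormal family in $\mathbb R^{N^{22}}$, consisting of a *label* $e^j_*$ and vectors $e^j_{i,0}$ and $e^j_{i,z}$ for $i\le q$ and $z\in\mathcal D$.

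Put $g^j_{i,z}=a\,e^j_{i,0}+e^j_{i,z}$. For any quantity $v^j$ attached to nodes, write $v[w]=\sum_j(1-|w-j|)_+v^j$.

Moves lie in $\mathbb R^p=(\mathbb R^{p_0})^q$ with $p_0=k(100N+1+N^{22})$, so $p\le N^{24}$. We regard $\mathbb R^{N^{22}}$ as a subspace of $\mathbb R^p$. With $w=w_t(y)$ and $u$ the signal move of stage $t$, define
$$M_{t,i}=a\langle e_{i,0}[w],u\rangle,\qquad X_{t,i,z}=\langle e_{i,z}[w],u\rangle,$$
$$S_{t,i,z}=\langle g_{i,z}[w],u\rangle=M_{t,i}+X_{t,i,z}.$$
Then $|M_{t,i}|\le4a$ and $\sum_zX_{t,i,z}^2\le16$.

Let $\mathrm{sel}_{t,i}=2\cdot\mathbf 1\{i\in\text{list}\}[w]$. Track $i$ is *selected* if $\mathrm{sel}_{t,i}>0$, so a stage selects at most $2r$ tracks. A triple $(t,i,z)$ is *touched* if $i$ is selected and $|X_{t,i,z}|>\eta$.

**Records and guesses.** Let $\rho_l=2^{I-l}N^{-4}$. If $u^1,\dots,u^I$ are the guessing moves of stage $t$, the guess on track $i$ after $l$ rounds is
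$$\hat\Theta^l_{t,i}=\sqrt q\sum_{l'=1}^l\rho_{l'-1}u^{l'}_i .$$
Let $\mathrm{enc}(S)=\big(\mathrm{clip}(2-|8NS-c|)\big)_{c\in\mathbb Z,\,|c|\le50N}$. Define the *record* $\Theta$ and the *exposure* $h$ recursively by
$$\Theta_{t,i,z}=\big(h_{s,i,z}\,\mathrm{enc}(S_{s,i,z}),\;N^{14}e_*[w_s]\big)_{s<t},$$
$$h_{t,i,z}=\min\Big\{\mathrm{sel}_{t,i},\;\Big(1-\frac{\|\Theta_{t,i,z}-\hat\Theta^I_{t,i}\|_\infty}{1-6\sigma}\Big)_+\Big\}.$$
Records are padded with zeros to dimension $p_0$ and have norm at most $N^{15}$. Finally, put
$$\mathrm{err}^l_{t,i,z}=\min\Big\{1,\frac{\|\Theta_{t,i,z}-\hat\Theta^l_{t,i}\|^2}{\rho_l^2}\Big\},\qquad\mathrm{act}_{t,i,z}=\mathrm{clip}\Big(2-\frac{2(1-h_{t,i,z})}\sigma\Big).$$

**Losses.** In guessing round $l$ of stage $t$, point $z$ has loss
$$\frac bq\sum_i\big(1-\mathrm{err}^{l-1}_{t,i,z}\big)\frac{\|\Theta_{t,i,z}-\hat\Theta^l_{t,i}\|^2}{\rho_l^2}-\frac b{8I}.\tag{4}$$
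In the signal round it has loss
$$b\Big(\frac14-\frac1q\sum_i\mathrm{err}^I_{t,i,z}\Big)-\frac1{16r}\sum_i\mathrm{act}_{t,i,z}\,S_{t,i,z}.\tag{5}$$
Both are convex of degree at most two in the current move. The $i$th summand in (4) is at most $4(1+\sqrt q\|u^l_i\|)^2$, and $|S_{t,i,z}|\le6$, so both losses lie in $[-1,1]$. Their averages over $\mathcal D$ or $\mathcal D'$ are at least $-b-\frac18(4a+4/\sqrt{n'})\ge-a$.

Call two plays *$t$-close* if their prefixes of stage $t$ differ by at most $N^{-44}$ in every coordinate. Their guesses up to stage $t$ then differ by at most $N^{-7}$ in sup norm.

**Lemma A.3.** *Fix a stage $t$ and a track $i$.*

1. *Take two pairs, each consisting of a play and a point. Suppose that for all $s<t$ their values of $S_s$, $\mathrm{sel}_s$, $\hat\Theta^I_s$ and $N^{14}e_*[w_s]$ differ by at most $\zeta$ in sup norm. Then their records at stage $t$ differ by at most $20N^2\zeta$ in sup norm.*
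2. *In one play, two points not touched on track $i$ before stage $t$ have records within Euclidean distance $N^{-6}$.*
3. *Suppose labels of distinct nodes have inner products at most $\eta$ in absolute value. Let $y,y'$ be $t$-close and $N^{-4}\le\zeta\le1$. Suppose that in each play some point satisfies $\|\Theta_{t,i,z}-\hat\Theta^I_{t,i}\|_\infty\le\zeta$. Then, for all tracks and points, the values $S_s$ with $s<t$ differ between the plays by at most $\zeta N^{-2}$, and the records at stage $t$ differ by at most $60N^2\zeta$ in sup norm.*

*Proof.* (1) Let $D_s$ be the sup distance between the records at stage $s$. Then $D_1=0$ and
$$D_{s+1}\le\frac{D_s+\zeta}{1-6\sigma}+8N\zeta .$$
The claim follows because $(1-6\sigma)^{-k}\le2$.

(2) The value $S_s$ matters only when $i$ is selected, so (1) applies with $\zeta=2\eta$. The two records differ in at most $101N^2$ coordinates.

(3) The scaled labels differ by at most $3\zeta$ in sup norm, so $\|e_*[w_s]-e_*[w_s']\|\le3\zeta N^{-3}$. This difference combines at most four nearly orthonormal vectors, with a coefficient vector of norm at least $\min\{1,|w_s-w'_s|\}/\sqrt2$. Hence $|w_s-w_s'|\le6\zeta N^{-3}$. The maps $g[w]$ and $\mathrm{sel}$ are $3$-Lipschitz in $w$, and the moves differ by at most $N^{-32}$ in norm. This gives the bound on $S_s$, and (1) then applies with $3\zeta$. ∎

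By part 1, the game is $R$-Lipschitz with $R\le(NQ)^C$. Choose $\varrho\ge(NQ)^{-C}$ so that $\varrho<\xi/2$ and each $w_t$ varies by at most $1$ on any ball of radius $\varrho$. Theorem 3.5 now applies, for every outcome of the randomness, with $\Gamma=\Lambda^{C_2}$ for an absolute constant $C_2\ge2$.

#### A.3.2 What queries reveal

We answer a game query $(z,y)$ with extra information. For each stage $t$ whose signal round occurs in $y$, in order, we do the following.

1. Reveal every increment whose clip factor is nonconstant on the $\varrho$-ball about $y$. There are at most two per coordinate.
2. *Open* the nodes $\lfloor w_t(y)\rfloor-1,\dots,\lfloor w_t(y)\rfloor+2$ in order, showing their lists and labels but not their indices.
3. Reveal $g^j_{i,z}$ for each opened $j$ and each $i$ such that $h_{t,i,z}>0$ somewhere on the ball.

The other increments contribute an integer constant to $w_t$ on the ball. Also, $S_{t,i,z}$ affects the losses only where $h_{t,i,z}>0$. By induction on $t$, the information shown determines both which vectors are revealed and the answer to the query.

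Stop $U$ if it makes $Q$ queries, since the theorem's bound has then been reached. Otherwise append a *final query* at the play decoded from its output. There are at most $9Q$ game queries in total. By (3),
$$n_0:=\Lambda^2n/m\le\Lambda^{-10}\min\{n,k/a^2\}.$$

Call track $i$ *good* at stage $t$ if the average of $\mathrm{err}^I_{t,i,z}$ over $\mathcal D'$ is at most $3/4$. Given a play $y'$, suppose some prefix within sup distance $N^{-45}$ of its stage-$t$ prefix has more than $q/2$ good tracks. Then let $\mathcal G_t(y')$ be the lexicographically first set of good tracks that arises in this way.

**Lemma A.4.** *With probability at least $0.95$, all of the following hold.*

- **(E1)** *Vectors from the orthonormal families of distinct nodes have inner products at most $\eta$ in absolute value.*
- **(E2)** *If two queries open a common node of stage $t$, their prefixes of that stage are within sup distance $N^{-45}$.*
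- **(E3)** *Let $u$ be a signal move of a query, $j$ any node of that stage, and $i$ any track. Then $|\langle e^j_{i,z},u\rangle|\le\eta/4$ unless $g^j_{i,z}$ was revealed by an earlier query. Moreover,*
$$\Big|\Big\langle e^j_{i,0}/a-\sum_{z\in\mathcal D}e^j_{i,z},\,u\Big\rangle\Big|\le1.$$
- **(E4)** *If a query at $y'$ is the first to open a node of stage $t$ and $\mathcal G_t(y')$ is defined, the node's list meets $\mathcal G_t(y')$.*
- **(E5)** *For each learning query and each $t$, consider the points $z$ with $|\langle e^j_{i,z},u\rangle|>\eta/2$ for some track $i$, some signal move $u$ of that query before stage $t$, and some node $j$ of that move's stage. If there are at least $n_0$ such points, one of them lies in $Z$.*

*Proof.* For (E3), fix a node and condition on all randomness except its orthonormal family. The interaction so far depends on the family only through the vectors revealed. Given these, its law is invariant under orthogonal maps that fix them.

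Each vector tested in (E3) is orthogonal to all revealed vectors of the node. After normalization, it is therefore uniform on the unit sphere of a subspace of dimension at least $N^{22}/2$. Its inner product with $u$ exceeds $\eta/4$ in absolute value with probability at most
$$2e^{-N^2/1024}.\tag{6}$$
The second tested vector has norm at most $\sqrt{2n}$. A union bound over $(NQ)^C\le e^{CN}$ cases proves (E3). The same tail bound proves (E1).

For (E2), fix $t$ and condition on $Z$, the algorithms' coins and all other stages. The index of an opened node is a known integer plus the sum of a known set of unrevealed increments. Simulate the interaction by storing these formal expressions, substituting each increment when it is revealed. Reuse a node's data when a new expression is identical to a stored one, and otherwise draw fresh data.

This simulation can be coupled with the real interaction until a new expression differs formally from a stored one but has the same value. In the simulation, unrevealed increments are uniform and independent of the past. Each pair of expressions therefore causes such a coincidence with probability at most $1/(10^6kQ^2)$. Over all pairs and stages, the probability is at most $36^2/10^6$.

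Suppose two prefixes differ by more than $N^{-45}=20Q\xi$ in some coordinate. Then more than $18Q$ full cells of width $\xi$ lie between them, so the increment of one of these cells is never revealed. It appears in exactly one of the two expressions. This proves (E2).

For (E4), the set $\mathcal G_t(y')$ depends only on $y'$, $Z$ and earlier stages. A newly opened list is independent of these, so it misses the set with probability at most $2^{-r}$. For (E5), learning is independent of $Z$, which misses a given set of at least $n_0$ points with probability at most $e^{-\Lambda^2}$. Each of these two events involves at most $36Qk\le36e^{2\Lambda}$ cases. ∎

**The membership test.** Say that a play is *traced* if $|\langle e^j_{i,z},u\rangle|>\eta/4$ for some $z\in Z$, some track $i$, some signal move $u$, and some node $j$ of its stage.

The retained losses depend on the orthonormal families only through the labels and the vectors $g^j_{i,z}$ with $z\notin Z$. By the argument for (6), the reference output decodes to a traced play with probability at most $e^{CN-N^2/1024}\le e^{-\epsilon}/100$. Apply Definition 2.2 to each instance and average. The output of $U$ then decodes to a traced play with probability at most $\delta+0.01\le0.26$. This is our only use of certification.

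#### A.3.3 Counting queries

**Lemma A.5.** *Assume (E1)–(E5). If the final play $y$ is stuck or cheap and is not traced, then the number $Q'$ of game queries made for $U$ is at least $k/(a^2\Lambda^8)$.*

*Proof.* Let $k'$ be the number of signal rounds in $y$. Let $t^*$ be the last stage at which the final query opens a node that was opened during learning, or $0$ if there is none. Call stages before $t^*$ *early* and stages after it *late*. Unless stated otherwise, all quantities refer to $y$.

**Step 1: fewer than $n_0$ points are touched at early stages.** If $t^*>0$, then by (E2) some learning query has a stage-$t^*$ prefix within $N^{-45}$ of that of $y$. Every point touched at an early stage belongs to that query's set in (E5). If there were $n_0$ such points, the set would meet $Z$, and $y$ would be traced.

**Step 2: at most $2rQ'$ triples are touched at late stages.** For $s\le k'$, let $\tau_s$ be the time of the first query that contains the signal round of stage $s$ and whose stage-$s$ prefix is within $N^{-45}$ of that of $y$. Let $\tau_{k'+1}$ be the time of the final query. These times are nondecreasing.

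Suppose $(s,i,z)$ is touched and $s$ is late. Then for some node $j$ with $|j-w_s(y)|<1$, the stage-$s$ signal move $u'$ of the query at time $\tau_{s+1}$ satisfies $|\langle e^j_{i,z},u'\rangle|>\eta/2$. By (E3), a query to $z$ revealed $g^j_{i,z}$ before time $\tau_{s+1}$. By (E2), that query came no earlier than $\tau_s$. It was made for $U$ because $s$ is late.

The intervals $[\tau_s,\tau_{s+1})$ are disjoint, so distinct pairs $(s,z)$ are charged to distinct queries. Each pair accounts for at most $2r$ triples.

**Step 3: $y$ is not stuck in a signal round.** Suppose it is stuck in that of stage $t$. Taking $u=0$ in (5) shows that the average of $\mathrm{err}^I$ over tracks and retained points is below $0.27$. More than half of the tracks are therefore good.

Let $j$ be a node nearest to $w_t(y)$, and let $y'$ be the play of the first query that opened it. By (E2), $\mathcal G_t(y')$ is defined. It is the good set of some play $y''$ that is $t$-close to $y$. The plays $y$ and $y''$ share a good track, so Lemma A.3(3) applies with $\zeta=N^{-4}$.

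By (E4), the list of $j$ contains a track $i$ that is good for $y''$. At least a quarter of the retained points have $\mathrm{err}^I_{t,i,z}(y'')<1$. In the play $y$, these points satisfy
$$\|\Theta_{t,i,z}-\hat\Theta^I_{t,i}\|_\infty\le N^{-4}+60N^{-2}+N^{-7}\le\sigma/4 .$$
Since $\mathrm{sel}_{t,i}\ge1$, they have $\mathrm{act}_{t,i,z}=1$. By (E1), the move $u=e^j_{i,0}$ then has average loss at most
$$\frac b4-\frac1{16r}\Big(\frac a8-4r\eta\Big)\le-\frac b2<-\gamma ,$$
a contradiction.

**Step 4: the case where $y$ is stuck in guessing round $l$ of stage $t$.** Let $\mathcal P$ be the set of pairs $(i,z)$ with $z\in\mathcal D'$ that are touched before stage $t$.

On each track, choose an untouched retained point with $\mathrm{err}^{l-1}<1$ and move the guess to its record. If there is no such point, leave the guess unchanged. The resulting move has norm at most $1$. In (4), an untouched pair contributes a summand of at most $N^{-4}$ by Lemma A.3(2), and a touched pair contributes at most $16$. Since the play is stuck,
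$$\frac{16|\mathcal P|}{qn'}+N^{-4}-\frac1{8I}>-\frac1{64I},\qquad\text{so}\qquad|\mathcal P|\ge\frac{qn}{512I}.$$

On the other hand, Steps 1 and 2 give $|\mathcal P|\le qn_0+2rn+2rQ'$, where the middle term covers stage $t^*$. The first two terms total at most $qn/(1024I)$. Since $qn\ge k/a^2$, we obtain $Q'\ge k/(a^2\Lambda^4)$.

**Step 5: the case where $y$ is cheap.** The $i$th summand in (4) is at least $\mathrm{err}^l-\mathrm{err}^{l-1}$, and $\mathrm{err}^0\le N^{-2}$. The total loss of $z$ in stage $t$ is therefore at least
$$\frac b9-\frac1{16r}\sum_i\mathrm{act}_{t,i,z}S_{t,i,z}.$$
Since $\gamma K\le bk/32$, a cheap play satisfies
$$\sum_{t,i}\overline{\mathrm{act}_{t,i}S_{t,i}}\ge rbk=\frac{ak}{160}.$$
Only selected pairs $(t,i)$ contribute, each at most $\overline{\mathrm{act}}_{t,i}M_{t,i}+4/\sqrt{n'}$.

Put $\zeta_0=10^{-4}/r$, and call $(t,i)$ *productive* if $\overline{\mathrm{act}}_{t,i}\ge\zeta_0$ and $M_{t,i}\ge\zeta_0a$. By (3), the unproductive pairs and all the terms $4/\sqrt{n'}$ contribute at most $ak/1000$ together. Since $M_{t,i}\le4a$, there are at least $k/800$ productive pairs. At least $k/1000$ of them lie outside stage $t^*$.

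Call $(t,i,z)$ *heavy* if $(t,i)$ is productive and $|X_{t,i,z}|\ge1/N$. Heavy triples are touched. For a productive pair, (E3) gives
$$\sum_{z\in\mathcal D}X_{t,i,z}\ge\frac{M_{t,i}}{a^2}-1\ge\frac{\zeta_0}a-1 .$$
The points that are not heavy contribute at most $1$, and $\zeta_0/a\ge10$. By Cauchy–Schwarz and $\sum_zX_{t,i,z}^2\le16$, the pair has at least $(\zeta_0/8a)^2$ heavy points. Hence
$$\#\{\text{heavy triples outside stage }t^*\}\ge\frac k{a^2\Lambda^5}.\tag{7}$$

We claim that *each pair $(i,z)$ is heavy in at most one early stage.* Fix a point $z_0$ that is not touched at any early stage. Since $n_0<\zeta_0n'$, every early productive pair has a point that is not touched at any early stage and has positive $\mathrm{act}$. That point has exposure above $1-\sigma$. By Lemma A.3(2), $z_0$ has exposure at least $1-2\sigma$ at every such pair.

Suppose $(s,i,z)$ and $(t,i,z)$ are heavy, with $s<t<t^*$. By (E3), $g^j_{i,z}$ was revealed for a stage-$t$ node with $|j-w_t(y)|<1$. By (E2) and the rule for revealing vectors, some play $y'$ that is $t$-close to $y$ has $h_{t,i,z}(y')>0$. Comparing both records with their guesses gives
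$$\|\Theta_{t,i,z}(y')-\Theta_{t,i,z_0}(y)\|_\infty\le(1-6\sigma)+N^{-7}+2\sigma<1-2\sigma.\tag{8}$$

Lemma A.3(3) applies with $\zeta=1$, so
$$|S_{s,i,z}(y')-S_{s,i,z_0}(y)|\ge\frac1N-\eta-\frac1{N^2}\ge\frac1{2N}.$$
Some coordinate of $\mathrm{enc}$ therefore equals $1$ at $S_{s,i,z_0}(y)$ and $0$ at $S_{s,i,z}(y')$. In that coordinate the two records differ by $h_{s,i,z_0}(y)\ge1-2\sigma$. This contradicts (8) and proves the claim.

By the claim and Steps 1 and 2, the left side of (7) is at most $qn_0+2rQ'$. Since $qn_0\le3k/(a^2\Lambda^6)$, we conclude that $Q'\ge k/(a^2\Lambda^8)$. ∎

#### A.3.4 Scaling

Let $a=\Gamma^2\Lambda^4/\sqrt B$, and let $k$ be the largest power of two that is at most $T/(B\Gamma^2\Lambda^4)$. Then
$$\frac k{a^2}\ge\frac T{2\Gamma^6\Lambda^{12}},$$
and the hypotheses of Theorem 3.1 imply (3) when $C$ is large enough. With $G'=\alpha\sqrt B\le G$, set
$$f_z(\theta)=\frac{G'^2}{L\Gamma}\,F_z\Big(\frac{L\theta}{G'}\Big).$$

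Each $f_z$ is $G$-Lipschitz and $L$-smooth. The initial gaps on $\mathcal D$ and $\mathcal D'$ are at most
$$\frac{G'^2}{L\Gamma}\cdot2aK\le\frac{\alpha^2Bak}L\le\Delta,$$
so every instance is admissible. The dimension is at most $\Gamma Kp\le(n+T+\epsilon)^C$.

Since $\gamma\ge a/\Lambda^4$, an $\alpha$-stationary point of $f_{\mathcal D'}$ gives $\|\nabla\bar F\|\le\Gamma/\sqrt B\le\gamma/\Gamma$. It therefore decodes to a stuck or cheap play.

With probability at least $0.75-0.26-0.05>1/3$, the output of $U$ is $\alpha$-stationary, its play is not traced, and (E1)–(E5) hold. In that event either $U$ makes at least $Q\ge T$ queries, or Lemma A.5 shows that it makes at least
$$\frac{Q'}4\ge\frac k{4a^2\Lambda^8}\ge\frac T{\Lambda^C}$$
queries. By averaging, some fixed instance has the same property. ∎

## B Limitations

The lower bound needs high dimension, and some such restriction is unavoidable. For $G=L=\Delta=1$ and constant $\epsilon$, private SPIDER [24] with group privacy handles about $n\alpha^{3/2}/\sqrt d$ deletions without any update. This exceeds $n\alpha^3$ when $d\ll\alpha^{-3}$. Our dimension is a much larger polynomial, and the optimal tradeoff in intermediate dimensions remains open.

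We have not optimized constants or logarithmic factors, so the result is asymptotic. It concerns worst-case losses accessed through an oracle, and does not exclude fast unlearning for particular architectures or data distributions.
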